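# Sharp Limits on Reaching Max-Min Fairness, with Applications to Opportunistic Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-min fair allocation exists on every compact convex set of rates. It is usually regarded as a limit of utility-fair allocations, which networks know how to reach. We determine how much of it can be reached when the feasible set has to be learned.

First, let $N$ users share a channel whose states are i.i.d. with an unknown law, each state offering an arbitrary compact set of rate vectors. A scheduler *guarantees* $c$ if, under every law that lets all users be served, each user's long-run throughput is at least $c$ times its max-min fair throughput. We prove that $c=1$ is possible if and only if $N\le 3$, that every $c<1$ is possible for $N=4$, and that the best guarantee for $N\ge5$ is exactly $1/(N-3)$. Round robin already guarantees $1/N$. In certain networks with Shannon rates, continuous power control and a conflict graph, no guarantee exceeds $5/N$.

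Second, on compact convex sets the max-min fair vector is an $(N-1)$-fold iterated limit of continuous allocation rules, and not an $(N-2)$-fold one. With $d\le N-2$ limits, the supremum of the guarantees is $1/(N-1-d)$. In particular, for $N\ge3$, no sequence of continuous rules converges to max-min fairness on all such sets.

Third, if there are finitely many transmission modes, utility fairness does converge to max-min fairness, and an explicit gradient scheduler attains it for every $N$. The negative results are worst-case statements, proved on specially constructed instances.

## 1 Introduction

### 1.1 Max-min Fairness

An allocation is max-min fair if any gain for one user forces a loss on another user who is no better off [2]. Radunović and Le Boudec [21] showed that the existence of such an allocation depends only on the geometry of the feasible set, and that compactness and convexity suffice. Their Max-min Programming algorithm (MP) finds it by solving at most $N$ optimization problems in succession.

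MP needs the feasible set exactly, and it needs each problem to be solved exactly before the next one starts. A running network has neither. It measures its environment and improves its allocation over time. We ask whether such a process can converge to max-min fairness.

### 1.2 Utility Fairness and Opportunistic Scheduling

The customary answer goes through utility fairness, which maximizes $\sum_i f(x_i)$ for a concave function $f$. For wired networks with fixed routes, the $\alpha$-fair allocations converge to the max-min fair one as $\alpha\to\infty$ [17]. Theorem 2 of [21] states the same for all compact convex sets.

This matters in wireless networks. There the set of long-run throughputs is convex, is typically not a polytope, and depends on an unknown fading law. Gradient schedulers maximize a smooth concave utility without knowing that law [15, 22, 18]. Their optimal convergence time is known [19], and the smallest throughput can also be maximized (see the survey in [19]). Max-min fairness is then regarded as the endpoint $\alpha=\infty$ of this family, as in [6].

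### 1.3 When Utility Fairness Does Not Converge

Convexity alone is known not to suffice for particular methods. Best $\ell_p$ approximations from a convex set need not converge to the lexicographic best approximation [8], although they do under a geometric condition called total tubularity [12].

Abernethy, Schapire and Syed [1] prove convergence for the exponential utility on a class of stable sets that includes polytopes. They exhibit an unstable convex set, and a non-convex set on which convergence fails. Sensitivity to small errors has also led several authors to relax the definition of approximate fairness [7, 11, 10].

These examples do not exclude a better family of utilities or a better algorithm. A discontinuous function may well be a limit of continuous ones.

### 1.4 When No Scheduler Converges

The following four-user example shows a different kind of obstruction. The channel has two known states, and the first has unknown probability $p$.

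Users 1 and 2 are the poorest. Equalizing their rates selects a point $z$ on a strictly concave trade-off curve, and $z$ depends continuously on $p$. If $z$ is a fraction with denominator $n$, user 3 can take a bonus of size $1/n$. Taking it removes a fixed amount of rate from user 4, who is richer. The fair rate of user 4 then depends on whether $z$ is rational.

The expected throughput of any scheduler after $t$ slots is a polynomial in $p$. By Baire's theorem, the indicator of the rationals is not a pointwise limit of continuous functions. So no scheduler converges to the fair rates for every $p$.

Obstructions of this kind are classical in statistics [16, 4, 5], and counting nested limits is the idea behind the solvability complexity index [9]. The two-state core formed by users 1 and 2 is the one that Neely [19] uses to bound convergence times.

### 1.5 Our Findings

Our main finding is the exact fraction of the max-min fair throughputs that a scheduler can guarantee under all i.i.d. laws (Theorem 2). It is 1 for at most three users, arbitrarily close to 1 for four, and $1/(N-3)$ for $N\ge5$. Thus, for many users, no scheduler has a substantially better guarantee than round robin, whatever its memory and computing power. The lower bound uses specially constructed rate sets. With Shannon rates, power control and a conflict graph we still obtain the bound $5/N$, using specially constructed fading laws (Theorem 4).

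The second finding concerns compact convex sets in general (Theorem 1). Max-min fairness needs exactly $N-1$ nested limits of continuous rules, and we determine the best approximation for every smaller number of limits. In this sense the sequential structure of MP cannot be avoided. It follows that Theorem 2 of [21] is false for $N\ge3$, and that no other sequence of continuous rules can replace it.

The third finding is that the conclusion of that theorem is true for networks with finitely many transmission modes, under arbitrary i.i.d. fading (Theorem 3). A small change to the gradient scheduler then attains max-min fairness exactly.

### 1.6 Organization of The Paper

Section 2 treats convex sets, and Section 3 treats scheduling. Section 4 applies the results to power control, and Section 5 concludes. All proofs are collected in the appendix.

## 2 Max-Min Fairness as An Iterated Limit

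### 2.1 Definitions

Throughout, $N\ge2$. Inequalities and lower limits of vectors are taken coordinatewise. Let $\mathcal K$ be the family of compact convex subsets of $[0,\infty)^N$ that contain a vector with all coordinates positive. We equip it with the Hausdorff distance for the maximum norm. A set has *free disposal* if, together with $x$, it contains every $y$ with $0\le y\le x$.

**Definition 1** [2] *A vector $x\in K$ is max-min fair on $K$ if, whenever $y\in K$ and $y_i>x_i$, there is a $j$ with $y_j<x_j\le x_i$.*

**Proposition 1** ([21], Theorem 1 and Propositions 1 and 3) *Every $K\in\mathcal K$ has a unique max-min fair vector $F(K)$. It is the unique vector of $K$ whose non-decreasing rearrangement is lexicographically largest.*

In particular, $F(K)$ is positive and Pareto optimal.

**Definition 2** *A rule of depth 0 is a continuous map $G:\mathcal K\to\mathbb R^N$ with $G(K)\in K$. A rule of depth $d+1$ is a pointwise limit of a sequence of rules of depth $d$. A rule guarantees $c$ if $G(K)\ge cF(K)$ for all $K\in\mathcal K$.*

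Maximizing a continuous, strictly concave welfare function is a rule of depth 0, and so is $\alpha$-fairness for a fixed $\alpha>0$. By Pareto optimality, only $F$ itself can guarantee 1.

### 2.2 Max-min Programming with Tolerances

As in [20], let $S_j(x)$ be the sum of the $j$ smallest coordinates of $x$. This function is concave. For $C\in\mathcal K$ and $0\le\delta<1$, put

$$\Phi_j^\delta(C)=\{x\in C:\ S_j(x)\ge(1-\delta)\max_C S_j\}.$$

Define $K_0=K$ and $K_j=\Phi_j^0(K_{j-1})$. This is MP, performed one user at a time: $K_j$ consists of the vectors of $K$ whose $j$ smallest values agree with those of $F(K)$.

When we stop early, we choose a point in the manner of Kalai and Smorodinsky [13]. Let

$$u_i(C)=\max_{x\in C}x_i,\qquad \rho(C)=\max_{x\in C}\min_i \frac{x_i}{u_i(C)}.$$

For $\eta>0$, let $\Psi^\eta(C)$ be the unique maximizer on $C$ of

$$\min_i \frac{x_i}{u_i(C)}-\eta\sum_i\Big(\frac{x_i}{u_i(C)}\Big)^2 .$$

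### 2.3 The Number of Limits That Are Needed

**Theorem 1**

*(a) $F$ is a rule of depth $N-1$, and it is not a rule of depth $N-2$.*

*(b) Let $0\le d\le N-2$. Every $c<1/(N-1-d)$ is guaranteed by some rule of depth $d$. No $c>1/(N-1-d)$ is.*

*(c) The negative statements already hold on sets with free disposal. For $1\le d\le N-2$ they also hold if the last limit need not exist: if rules $G_t$ of depth $d-1$ satisfy $\liminf_t G_t(K)\ge cF(K)$ on all these sets, then $c<1$ and $c\le 1/(N-1-d)$.*

The proof is in Appendices A.1–A.3. The formula behind (a) is

$$F=\lim_{\delta_{N-1}\to0}\cdots\lim_{\delta_1\to0}\ \Psi^{1/2}\circ\Phi_{N-1}^{\delta_{N-1}}\circ\cdots\circ\Phi_1^{\delta_1}.\tag{1}$$

The theorem says that these limits cannot be merged.

Taking $d=1$ refutes Theorem 2 of [21] for $N\ge3$. The gap in its proof is inequality (26), which drops the terms of the users who are, in the limit, no richer than the user being helped. Those terms can be negative, and they carry the largest marginal utilities.

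The same bound applies to algorithms with finite precision. Call a deterministic algorithm *measuring* if it outputs iterates $x^1,x^2,\dots$ and makes finitely many requests before each of them. A request names an $\varepsilon>0$ and is answered by some set of $\mathcal K$ within distance $\varepsilon$ of $K$.

**Corollary 1** *Let $N\ge3$. Suppose that a measuring algorithm satisfies $\operatorname{dist}(x^t,K)\to0$ and $\liminf_t x^t\ge cF(K)$, for all $K\in\mathcal K$ and all valid answers. Then $c<1$ and $c\le1/(N-2)$.*

## 3 Max-Min Fair Scheduling

### 3.1 The Model

We use the standard model of opportunistic scheduling [22, 19]. The rate vectors available in slot $t$ form a nonempty compact set $R_t\subset[0,1]^N$, and these sets are i.i.d. with law $\mu$. A scheduler chooses $r_t\in R_t$ as a measurable function of $R_1,\dots,R_t$ and of independent random bits. It does not know $\mu$. Its throughput is $\bar x(t)=\frac1t\sum_{s\le t}r_s$.

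The feasible set $K(\mu)$ consists of the expectations of all randomized choices from $R_1$. It is compact and convex, with support function

$$h(\lambda)=\mathbb E\max_{r\in R_1}\langle\lambda,r\rangle .$$

We consider only laws with $K(\mu)\in\mathcal K$, which means that every user can be served. A scheduler that knows $\mu$ can attain any point of $K(\mu)$.

**Definition 3** *A scheduler guarantees $c$ if, for every such $\mu$, almost surely $\liminf_t\bar x(t)\ge cF(K(\mu))$.*

Serving the users in turn, each at its best available rate, guarantees $1/N$.

### 3.2 The Best Guarantee

**Theorem 2** *Let $0<c\le1$. A scheduler that guarantees $c$ exists if and only if*

- *$N\le3$, or*
- *$N=4$ and $c<1$, or*
- *$N\ge5$ and $c\le 1/(N-3)$.*

*In every other case there are two sets $R^A,R^B$ such that no scheduler guarantees $c$ for all laws that give some probability $p\in[1/2,9/10]$ to $R^A$ and the rest to $R^B$.*

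The proof is in Appendices A.4 and A.5. The negative statements in Theorems 1 and 2 remain true if the vectors are sorted before they are compared (see the remark in Appendix A.4).

The scheduler that proves the positive part is given below. Here $R^{(i)}$ is the set of vectors of $R$ whose $i$-th coordinate is largest, sums of sets are Minkowski sums, and $\delta>0$ is a small constant. Start with $y(0)=0$ and $D_0=0$. In slot $t\ge 1$:

1. Use an $r_t\in R_t$ that maximizes $\langle D_{t-1},r\rangle$. Let $D_t=D_{t-1}+y(t-1)-r_t$.
2. Let $\varepsilon=t^{-1/3}$, $\hat K=\frac1t\sum_{s\le t}\operatorname{conv}R_s$ and $\hat T=\max_{x\in\hat K}\min_jx_j$.
3. **If** some $i$ has $u_i(\hat K)\le\hat T+2\varepsilon$, take the least such $i$, and let $\hat B=\frac1t\sum_{s\le t}\operatorname{conv}R^{(i)}_s$ and $g(x)=\min_{j\ne i}x_j$. **Otherwise** let $\hat B=\hat K$ and $g(x)=\min_jx_j$.
4. Let $\hat A=\{x\in\hat B:\ g(x)\ge\max_{\hat B}g-2\varepsilon\}$. If $\hat A\notin\mathcal K$, let $y(t)=0$ and go to the next slot.
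5. If $N\ge4$, replace $\hat A$ by $\Phi_3^\delta(\hat A)$.
6. Let $y(t)=\Psi^{1/t}(\hat A)$.

Steps 2–4 learn $K_2$. Step 5 nearly fixes a third user, and step 6 shares what is left among the other $N-3$. Step 1 tracks the targets $y(t)$ by Blackwell's method [3]. We make no claim about running time.

### 3.3 Finitely Many Transmission Modes

A network has *finitely many modes* if, for some $n$, the set $R_t$ has at most $n$ elements almost surely. The rates of the modes may have any joint law, so $K(\mu)$ need not be a polytope.

**Theorem 3** *Suppose that the network has finitely many modes, and let $K=K(\mu)\in\mathcal K$.*

*(a) Let $f_m$ be concave and differentiable on $(0,\infty)$, with $f_m'>0$, and extended to 0 by its limit (possibly $-\infty$). Assume that $f_m'(b)/f_m'(a)\to0$ whenever $0<a<b$. Then any maximizers $x^m$ of $\sum_if_m(x_i)$ on $K$ converge to $F(K)$.*

*(b) Let $\bar x(0)=0$, and in slot $t$ use an $r\in R_t$ that maximizes*

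$$\sum_{i=1}^N r_i\,\big(\ln(t+3)\big)^{-\bar x_i(t-1)/2}.$$

*Then $\bar x(t)\to F(K)$ almost surely.*

The proof is in Appendix A.6. Part (a) includes the $\alpha$-fair utilities. The scheduler in (b) stores only the current throughputs and the time, and it does not need to know $n$.

## 4 Example Scenarios

### 4.1 Continuous Power Control

The hard sets in Theorem 2 are irregular. We now show that an ordinary physical layer gives a bound of the same order.

A *power-controlled network* is a finite set of links with a conflict graph. Each link belongs to one user and one transmitter. In each slot the scheduler sees the gains $\gamma_\ell\ge0$ and chooses powers $P_\ell\ge0$. Each transmitter has total power at most 1, and two conflicting links cannot both have positive power. A user receives the sum of $\ln(1+\gamma_\ell P_\ell)$ over its links. The gain vector is bounded and i.i.d. over time.

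**Theorem 4** *For every $k\ge1$ there is a power-controlled network with $N=5k$ users in which no scheduler guarantees $c=1$, or any $c>1/k$, for all laws of the gains.*

The proof is in Appendix A.7. Its basic component is a *cell*: one transmitter splits its power between a main and a secondary link, and a side link may be used only while the secondary link is silent.

### 4.2 Quantized Power Control

Restrict the powers in any such network to a finite set, and suppose that the gains have a known bound. After rescaling the rates, Theorem 3 applies. The max-min fair vector of the restricted network is then attained under every fading law that lets all users be served.

The same holds for time-division access, and for on/off power allocation with interference. The obstruction in Theorem 4 therefore requires infinitely many power levels.

## 5 Conclusion

Convexity ensures that a max-min fair allocation exists, but it does not ensure that a network can converge to it. We have found the exact worst-case loss, both for iterated limits of continuous rules and for scheduling with unknown i.i.d. statistics. With finitely many modes there is no loss.

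Our hard fading laws are discrete and carefully tuned. We have not settled continuous power control under particular families of laws, such as Rayleigh fading. We have also not determined the best constant in Theorem 4.

## A Proofs

### A.1 Proof of The Positive Part of Theorem 1

Each limit fixes one user exactly. One more user can be fixed approximately without taking a limit, and the remaining users share the time equally.

**Lemma 1** *For $0<\delta<1$ and $\eta>0$, the maps $\Phi_j^\delta:\mathcal K\to\mathcal K$, $u$, $\rho$ and $\Psi^\eta$ are continuous. Moreover, $\Psi^\eta(C)\ge(\rho(C)-N\eta)\,u(C)$.*

**Proof:** Let $x^\circ$ maximize $S_j$ on $C$. The maximum is positive. Mixing $x^\circ$ with a little of a positive vector of $C$ shows that $\Phi_j^\delta(C)\in\mathcal K$.

Let $C_n\to C$. The maxima of $S_j$ converge, so all limit points of the sets $\Phi_j^\delta(C_n)$ lie in $\Phi_j^\delta(C)$. Conversely, let $x\in\Phi_j^\delta(C)$ and $0<\theta<1$. By concavity, $(1-\theta)x+\theta x^\circ$ satisfies the defining inequality strictly. It is therefore a limit of points of $\Phi_j^\delta(C_n)$. Letting $\theta\to0$ proves that $\Phi_j^\delta$ is continuous.

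The other maps are maxima, or unique maximizers, of jointly continuous functions, so they are continuous. The inequality holds because the quadratic penalty lies between 0 and $N\eta$. q.e.d.

**Lemma 2** *Let $K\in\mathcal K$.*

*(a) There is a set $I$ of $d$ users whose rates are constant on $K_d$ and are the $d$ smallest coordinates at every point of $K_d$.*

*(b) Let $d\le N-2$, $k=N-1-d$, $0<\delta<1/N$ and $A=\Phi_{d+1}^\delta(K_d)$. Then $u(A)\ge F(K)$ and*

$$\rho(A)\ge\min\Big\{\frac1k,\ \frac{1-N\delta}{1+N^2\delta}\Big\}.$$

**Proof:** (a) Order the users by their rates at a relative interior point of $K_d$. For $j\le d$, the total rate of the first $j$ users is at least $S_j$, with equality at that point. Also, $S_j$ is constant on $K_d$. A linear function that is minimized at a relative interior point is constant. Hence the first $d$ users form the required set.

(b) We have $F(K)\in A$, which gives the first claim. Let $T$ be the $(d+1)$-th smallest coordinate of $F(K)$. On $K_d$, the function $S_{d+1}$ is a constant plus $\min_{i\notin I}x_i$, and its maximum is at most $NT$. Therefore

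$$(1-N\delta)T\le\min_{i\notin I}x_i\le T\qquad\text{for all }x\in A.$$

For each of the $k+1$ users $i\notin I$, choose $y^i\in A$ with $y^i_i=u_i(A)$. The average of these vectors has a coordinate $l\notin I$ that is at most $T$. Thus $u_l(A)+k(1-N\delta)T\le(k+1)T$, and so $u_l(A)\le(1+N^2\delta)T$.

Now average the $k$ vectors $y^i$ with $i\ne l$. Each of these $k$ users gets at least $u_i(A)/k$. Each user $i\in I$ gets $u_i(A)$, and user $l$ gets at least $(1-N\delta)T$. q.e.d.

**Proof of the positive part:** As $\delta\downarrow0$, the nested compact sets $\Phi_j^\delta(K_{j-1})$ converge to $K_j$. This set belongs to $\mathcal K$ because it contains $F(K)$. Let $H$ be a rule of depth 0. By Lemma 1,

$$H(K_d)=\lim_{\delta_d\to0}\cdots\lim_{\delta_1\to0}H\circ\Phi_d^{\delta_d}\circ\cdots\circ\Phi_1^{\delta_1}(K),$$

so $K\mapsto H(K_d)$ is a rule of depth $d$.

On $K_{N-1}$ at most one coordinate varies, and $F(K)$ maximizes it. Since $v-v^2/2$ increases on $[0,1]$, we get $\Psi^{1/2}(K_{N-1})=F(K)$. This proves (1). For (b), take $H=\Psi^\eta\circ\Phi_{d+1}^\delta$ with $\eta$ and $\delta$ small, and apply Lemmas 1 and 2. q.e.d.

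### A.2 Encoding A Hard Choice in A Compact Set

We construct a contest among $k$ users whose winner cannot be narrowed down with $d$ limits. We then show that lexicographic maximization over $d$ further coordinates finds the winner.

Fix a Cantor set $Z\subset[2/3,1]$. The class $\Sigma^0_1$ consists of the open subsets of $Z$. The class $\Pi^0_i$ consists of the complements of $\Sigma^0_i$ sets, and $\Sigma^0_{i+1}$ of the countable unions of $\Pi^0_i$ sets. A function on $Z$ has *class 0* if it is continuous, and *class $d+1$* if it is a pointwise limit of functions of class $d$. We use three standard facts [14, Sections 22 and 24].

- The class $\Pi^0_i$ is closed under countable intersections.
- If a real function $g$ has class $d$, then $\{g>\theta\}$ and $\{g<\theta\}$ are $\Sigma^0_{d+1}$, and $\{g\ge\theta\}$ is $\Pi^0_{d+1}$.
- There is a $\Sigma^0_{d+1}$ set $\mathcal U\subset Z\times Z$ whose sections $\mathcal U_a=\{z:(a,z)\in\mathcal U\}$ run through all $\Sigma^0_{d+1}$ subsets of $Z$.

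Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$, and let $e_{k+1}=0$.

**Lemma 3** *For all $d\ge0$ and $k\ge1$ there are a map $w:Z\to\{1,\dots,k+1\}$ and a compact set $C\subset Z\times[0,1]^d\times\{e_1,\dots,e_{k+1}\}$ with the following properties.*

*(a) If $U_1,\dots,U_{k+1}$ are $\Sigma^0_{d+1}$ sets with $U_j\supset w^{-1}(j)$, then they have a common point.*

*(b) Every fiber $C_z=\{v:(z,v)\in C\}$ is nonempty. Its lexicographically largest point $v^*(z)$ ends with $e_{w(z)}$.*

**Proof:** Let $z\mapsto(z^1,\dots,z^k)$ be a homeomorphism from $Z$ onto $Z^k$. The sets $P_j=\{z:(z^j,z)\notin\mathcal U\}$ are $\Pi^0_{d+1}$. Let $w(z)$ be the least $j$ with $z\in P_j$, or $k+1$ if there is none.

(a) Choose $z$ with $\mathcal U_{z^j}=U_j$ for all $j\le k$. Then $z\in P_j$ if and only if $z\notin U_j$. If $w(z)=j\le k$, we would have both $z\in P_j$ and $z\in U_j$, which is impossible. So $w(z)=k+1$. Hence $z$ lies in no $P_j$, and therefore it lies in all of $U_1,\dots,U_{k+1}$.

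(b) Put $A^{d+1}_j=P_j$ for $j\le k$, and $A_j^{d+1}=\emptyset$ for $j>k$. For $i=d,\dots,1$, choose $\Pi^0_i$ sets $A^i_1,A^i_2,\dots$ and index sets $J(i,n)$ such that

$$Z\setminus A^{i+1}_n=\bigcup_{m\in J(i,n)}A^i_m\qquad\text{for all }n.$$

Call a tuple $(z,a^1,\dots,a^{d+1})$, with each $a^i\in\{0,1\}^{\mathbb N}$, *admissible* if

- $a^1_n=1$ implies $z\in A^1_n$, and
- $a^{i+1}_n=1$ implies $a^i_m=0$ for all $m\in J(i,n)$.

These are closed conditions, so the admissible tuples form a compact set. Let $\tau(a)=\sum_{n\ge1}3^{-n}a_n$. Define $C$ as the set of points

$$(z,\tau(a^1),\dots,\tau(a^d),e_j)$$

for which the tuple is admissible and either $j=k+1$ or $a^{d+1}_j=1$. This set is compact.

Fix $z$, and let $\hat a^i_n=1$ exactly when $z\in A^i_n$. The tuple $(z,\hat a^1,\dots,\hat a^{d+1})$ is admissible. If an admissible tuple with this $z$ has $a^l=\hat a^l$ for all $l<i$, then the two conditions give $a^i\le\hat a^i$ coordinatewise.

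The map $\tau$ is injective and increasing. So lexicographic maximization selects $\hat a^1,\dots,\hat a^d$ in turn. The available last blocks are then $e_{k+1}$ and the $e_j$ with $z\in P_j$. The largest of them is $e_{w(z)}$. q.e.d.

To turn lexicographic order into max-min fairness, we place the users on separate scales. Fix $M\ge2$, and define

$$b_i=(M+1)^{2i},\qquad \Lambda(\xi)_i=b_i(1+M\xi_i).$$

For $\xi$ in the unit cube, the coordinates of $\Lambda(\xi)$ are increasing, and $\Lambda$ preserves lexicographic order. Also, a compact set and its convex hull have the same lexicographic maximum, because $\{\xi:\xi\le_{\rm lex}v\}$ is convex.

The last $k$ users are the contestants. If contestant $j$ has rate $x$ and scale $b$, we call $\sigma_j=(x/b-1)/M$ its *share*. Suppose that its fair share is $p\le1$ and that it receives at least $c\le 1$ times its fair rate. Then

$$\sigma_j\ge\frac{c(1+Mp)-1}{M}\ge cp-\frac1M.\tag{2}$$

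### A.3 Proof of The Negative Part of Theorem 1 and of Corollary 1

Let $k=N-1-d$, and take $C$ and $w$ from Lemma 3. One additional user makes the fibers of $C$ vary continuously. Define

$$Q_z=\operatorname{conv}\{(1-|z-z'|,v):(z',v)\in C\},$$

$$K^z=\{x\ge0:\ x\le\Lambda(\xi)\text{ for some }\xi\in Q_z\}.$$

These sets belong to $\mathcal K$, have free disposal, and are Lipschitz in $z$. On each of them $\sum_j\sigma_j\le1$.

By Pareto optimality, $F(K^z)\in\Lambda(Q_z)$. Proposition 1 then gives $F(K^z)=\Lambda(1,v^*(z))$. So the vector of fair shares is $e_{w(z)}$.

*The bound $c\le1/k$.* Suppose first that $d\ge1$. Let $g_t:Z\to\mathbb R^N$ be functions of class $d-1$ such that, for all $z$,

$$\operatorname{dist}(g_t(z),K^z)\to0,\qquad\liminf_tg_t(z)\ge cF(K^z).\tag{3}$$

This covers $g_t(z)=G_t(K^z)$, and hence also rules of depth $d$. Put $U_{k+1}=Z$, and for $j\le k$ put

$$U_j=\bigcup_{l}\bigcap_{t\ge l}\{z:\sigma_j(g_t(z))\ge c-2/M\}.$$

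These sets are $\Sigma^0_{d+1}$, and $U_j\supset w^{-1}(j)$ by (2). At a common point, letting $t\to\infty$ gives $k(c-2/M)\le1$. Since $M$ is arbitrary, $c\le1/k$.

For $d=0$, the same argument applies to the open sets $U_j=\{z:\sigma_j(G(K^z))>c-2/M\}$.

*Exactness is impossible.* Let $d=N-2$, so that $k=1$. If $z\mapsto F(K^z)$ had class $d$, then the sets

$$U_1=\{z:\sigma_1(F(K^z))>1/2\},\qquad U_2=\{z:\sigma_1(F(K^z))<1/2\}$$

would be disjoint and would satisfy the hypothesis of Lemma 3(a). This is a contradiction. Moreover, (3) with $c=1$ implies $g_t(z)\to F(K^z)$ by Pareto optimality, so it is impossible too. This completes the proof of Theorem 1. q.e.d.

**Proof of Corollary 1:** Take $d=1$. For each $\varepsilon$, partition $Z$ into finitely many sufficiently small clopen pieces, and fix a point in each piece. When the true set is $K^z$, answer with $K^{z'}$, where $z'$ is the chosen point in the piece that contains $z$. By induction on the requests, every iterate is a locally constant function of $z$. The iterates are thus functions of class 0 that satisfy (3). q.e.d.

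### A.4 Proof of The Negative Part of Theorem 2

Here two users translate the unknown probability into a point of $Z$. Let $N\ge4$ and $k=N-3$. Apply Lemma 3 with $d=1$, and use $\Lambda$ on $1+k$ coordinates. Define

$$R^A=\{(1-s^2,\ s,\ \Lambda(v)):(s,v)\in C\},\qquad R^B=\{(1,\ 0,\ \Lambda(0))\}.$$

A common rescaling puts these sets in $[0,1]^N$, and we ignore it. For $z\in Z$, let $\mu_z$ give $R^A$ the probability

$$p=p(z)=\frac1{z^2+z}\in[1/2,9/10].$$

Consider a randomized choice $(s,v)$ in state $A$, and let $x$ be the resulting mean rate vector. Then

$$x_1+2zx_2=1+pz^2-p\,\mathbb E(s-z)^2=(1+2z)pz-p\,\mathbb E(s-z)^2 .$$

So $\min(x_1,x_2)\le pz$, with equality only if $s=z$ almost surely. In that case $x_1=x_2=pz$. All other users always have larger rates than users 1 and 2. Since $\Lambda$ is affine, it follows that

$$F(K(\mu_z))=\big(pz,\ pz,\ \Lambda(p\,v^*(z))\big).$$

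The vector of fair shares is $p\,e_{w(z)}$, and $\sum_j\sigma_j\le p$ on $K(\mu_z)$.

Fix a scheduler that guarantees $c$, and let $g_t(z)$ be the expectation of $\bar x(t)$ under $\mu_z$. This is a polynomial in $p$, so it is continuous in $z$. It lies in $K(\mu_z)$, because each state is independent of the past. By Fatou's lemma, $\liminf_tg_t(z)\ge cF(K(\mu_z))$.

Put $U_{k+1}=Z$, and for $j\le k$ put

$$U_j=\{z:\sigma_j(g_t(z))\ge cp(z)-2/M\text{ for all large }t\}.$$

These sets are $\Sigma^0_2$, and $U_j\supset w^{-1}(j)$ by (2). At a common point, $k(cp-2/M)\le p$, and so $c\le1/k+4/M$. A given $c>1/k$ is therefore excluded by taking $M$ large.

If $N=4$ and $c=1$, Pareto optimality gives $g_t(z)\to F(K(\mu_z))$. The fair share of the single contestant then has class 1. The sets on which it is above and below $1/4$ contradict Lemma 3(a). q.e.d.

**Remark.** Suppose that the guarantee is required only of the sorted vectors, and take $M+1>1/c$. Then $c$ times the fair rate of a contestant exceeds every rate that an earlier user can receive. The fair rates are increasing along the contestants. Hence the sorted inequalities imply the unsorted inequalities for the contestants, which are all that the bounds $c\le1/k$ use. For $c=1$, the sorted inequalities identify $F$ by Proposition 1.

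### A.5 Proof of The Positive Part of Theorem 2

We show that the scheduler learns $K_2$, that its targets are good, and that it tracks them. Write $K=K(\mu)$ and $K^{(i)}=\{x\in K:x_i=u_i(K)\}$. A choice has its mean in $K^{(i)}$ exactly when it lies in $R_1^{(i)}$ almost surely. So $K^{(i)}$ is the feasible set of the random set $R_1^{(i)}$.

**Lemma 4** *Almost surely, for all large $t$, the set $\frac1t\sum_{s\le t}\operatorname{conv}R_s$ is within $t^{-1/3}$ of $K$. The same holds for $R_s^{(i)}$ and $K^{(i)}$.*

**Proof:** The distance is the largest difference between the support functions on the $\ell_1$ unit ball. These functions are 1-Lipschitz there and bounded by 1. Take a net of mesh $t^{-1/3}/4$, which has $O(t^{N/3})$ points. By Hoeffding's inequality, a deviation above $t^{-1/3}/2$ at a given point has probability $\exp(-\Omega(t^{1/3}))$. The Borel–Cantelli lemma completes the proof. q.e.d.

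**Lemma 5** *Almost surely, the set $\hat A$ of step 4 converges to $K_2$.*

**Proof:** Let $T=\max_K\min_jx_j$. By Lemma 4, for large $t$ the test in step 3 succeeds exactly for those $i$ with $u_i(K)=T$.

Suppose that such an $i$ exists. Then $K_1\subset K^{(i)}$, and $S_2=T+\min_{j\ne i}x_j$ on $K_1$. The maximizers of $\min_{j\neq i}x_j$ on $K^{(i)}$ have value at least $T$, so they lie in $K_1$. They therefore form $K_2$.

Suppose instead that $u_i(K)>T$ for all $i$. We claim that at least two users have rate $T$ throughout $K_1$. Otherwise, averaging gives an $x\in K_1$ with $x_j>T$ for all $j$ except possibly one user $i$. A small move towards a maximizer of $x_i$ then raises all rates above $T$, which is impossible. Hence $S_2=2T$ on $K_1$, and $K_2=K_1$.

In both cases, for large $t$, we have $K_2=\arg\max_Bg$ for a fixed compact set $B$ and a fixed 1-Lipschitz function $g$, and $\hat B$ is within $\varepsilon$ of $B$. Every point of $K_2$ is within $\varepsilon$ of a point of $\hat B$ at which

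$$g\ge\max_Bg-\varepsilon\ge\max_{\hat B}g-2\varepsilon .$$

That point lies in $\hat A$. Conversely, every limit point of the sets $\hat A$ lies in $B$ and maximizes $g$. q.e.d.

**Proof of the positive part:** By Lemmas 1 and 5, the set used in step 6 converges to a set $A\subset K$.

If $N\le3$, then $A=K_2$, on which at most one coordinate varies. So $u(A)=F(K)$ and $\rho(A)=1$.

If $N\ge4$, then $A=\Phi_3^\delta(K_2)$. Choose $\delta$ with $(1-N\delta)/(1+N^2\delta)\ge c$, which is possible since $c<1$. Lemma 2 with $d=2$ gives $u(A)\ge F(K)$ and $\rho(A)\ge c$.

In both cases Lemma 1 gives, almost surely,

$$\operatorname{dist}(y(t),K)\to0,\qquad\liminf_ty(t)\ge cF(K).\tag{4}$$

We now use Euclidean norms. By step 1, the variables $\zeta_{t+1}=h(D_t)-\langle D_t,r_{t+1}\rangle$ are martingale differences, with $|\zeta_{t+1}|\le2Nt$. Moreover,

$$\|D_{t+1}\|^2\le\|D_t\|^2+2\|D_t\|\operatorname{dist}(y(t),K)+2\zeta_{t+1}+N .$$

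Azuma's inequality and the Borel–Cantelli lemma give $\sum_{s\le t}\zeta_s=O(t^{5/3})$ almost surely. Summing, and using $\|D_t\|\le\sqrt N\,t$ and (4), we obtain $\|D_t\|^2=o(t^2)$.

Thus $\bar x(t)-\frac1t\sum_{s<t}y(s)\to0$, and (4) gives the guarantee. q.e.d.

### A.6 Proof of Theorem 3

The key point is that a segment of $K$ can be slid to nearby points without changing its direction at all. Conditions of this kind are used for $\ell_p$ approximation in [12]. We show that finitely many modes provide one.

**Lemma 6** *Suppose that the network has finitely many modes. Let $x^m,x,y\in K$ with $x^m\to x$. Then $x^m+(y-x)/2\in K$ for all large $m$.*

**Proof:** List the modes of state $\omega$ measurably as $r^1(\omega),\dots,r^n(\omega)$. A *policy* is a measurable probability vector $\pi(\omega)$ on the modes. For a bounded function $\varphi$ with values in $\mathbb R^n$, let $X(\varphi)=\mathbb E\sum_a\varphi_ar^a$. The policies form a weakly compact subset of $L^2$, the map $X$ is weakly continuous, and $K$ is the image of the policies under $X$.

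Let $q=(x+y)/2$. Among the policies for $q$, choose $\pi^\circ$ whose support, as a set of pairs $(\omega,a)$, has the largest measure. A countable mixture of a maximizing sequence is such a policy. Call the pairs in its support *good*, and the others *bad*.

By maximality, every policy for $q$ vanishes on almost all bad pairs. The same is true of the policies for $x$ and for $y$, because the average of one of each is a policy for $q$.

Let $\pi^m$ be a policy for $x^m$, and let $\beta^m(\omega)$ be its mass on bad pairs. Every weak limit point of the $\pi^m$ is a policy for $x$. Hence $\mathbb E\beta^m\to0$.

Let $\mathcal H$ be the space of bounded $\varphi$ that vanish on bad pairs and satisfy $\sum_a\varphi_a=0$. Put $L=X(\mathcal H)$, so that $y-x\in L$.

Any $\varphi\in\mathcal H$ is a bounded pointwise limit of functions in $\mathcal H$ that are dominated by multiples of $\pi^\circ$. To see this, keep $\varphi$ only in the states where all good entries of $\pi^\circ$ exceed $1/l$, and let $l\to\infty$. Subspaces of $\mathbb R^N$ are closed. So $L$ has a basis $X(\varphi^1),\dots,X(\varphi^\nu)$ with $\varphi^j\in\mathcal H$ and $|\varphi^j|\le\pi^\circ$.

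Define the policy

$$\tilde\pi^m=\pi^m\mathbf 1_{\rm bad}+(1-\beta^m)\pi^\circ .$$

Then $\tilde\pi^m-\pi^m\in\mathcal H$ and $X(\tilde\pi^m)\to q$. Therefore the error $x^m+(y-x)/2-X(\tilde\pi^m)$ lies in $L$ and tends to 0.

The vectors $X((1-\beta^m)\varphi^j)$ lie in $L$ and converge to the basis. For large $m$, the error is thus a combination of them with coefficients $\theta_j$ satisfying $\sum_j|\theta_j|\le1$. Then

$$\tilde\pi^m+(1-\beta^m)\sum_j\theta_j\varphi^j$$

is a policy, and its mean is $x^m+(y-x)/2$. q.e.d.

**Proof of (a):** Let $x^*=F(K)$, and suppose that a subsequence of $x^m$ converges to $x\ne x^*$. Put $v=x^*-x$ and $q=(x+x^*)/2$. By Pareto optimality, some $v_s$ is positive. Among such users choose $s$ with $q_s$ smallest.

If $v_i<0$, Definition 1 gives a $j$ with $x_j<x_j^*\le x_i^*<x_i$. Hence $q_s\le q_j<q_i$. We can therefore choose $a$ and $b$ with $q_s<a<b$ and $b<q_i$ for all $i$ with $v_i<0$.

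By Lemma 6, $x^m+v/2\in K$ for large $m$ in the subsequence, and these points converge to $q$. By concavity, moving from $x^m$ to $x^m+v/2$ changes the total utility by at least

$$\tfrac12\big(v_sf_m'(a)-Nf_m'(b)\big).$$

This is positive for large $m$, which contradicts the optimality of $x^m$. q.e.d.

**Proof of (b):** Let $\alpha_t=\frac12\ln\ln(t+3)$ and $W_t(x)=\sum_ie^{-\alpha_tx_i}$. Let $x^t$ minimize $W_t$ on $K$. By (a), $x^t\to F(K)$. Put $\Delta_t=W_t(\bar x(t))-W_t(x^t)$.

The scheduler maximizes $\langle\lambda_t,r\rangle$, where $\lambda_{t,i}=e^{-\alpha_t\bar x_i(t-1)}$. Thus $\zeta_t=h(\lambda_t)-\langle\lambda_t,r_t\rangle$ is a martingale difference bounded by $N$. Taylor's formula gives

$$W_t(\bar x(t))\le W_t(\bar x(t-1))-\frac{\alpha_t}{t}\langle\lambda_t,r_t-\bar x(t-1)\rangle+\frac{N\alpha_t^2}{2t^2}.$$

We have $h(\lambda_t)\ge\langle\lambda_t,x^t\rangle$, and by convexity

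$$-\alpha_t\langle\lambda_t,x^t-\bar x(t-1)\rangle\le W_t(x^t)-W_t(\bar x(t-1)).$$

Also, $0\le W_{t-1}-W_t\le N(\alpha_t-\alpha_{t-1})$ on the unit cube. Combining these inequalities,

$$t\Delta_t\le(t-1)\Delta_{t-1}+Nt(\alpha_t-\alpha_{t-1})+\alpha_t\zeta_t+\frac{N\alpha_t^2}{2t}.$$

Here $t(\alpha_t-\alpha_{t-1})=O(1/\ln(t+2))$. By Azuma's inequality, $\sum_{s\le t}\alpha_s\zeta_s=O(t^{2/3})$ almost surely. Summing gives $\Delta_t\le O(1/\ln t)$.

By Lemma 4, for large $t$ there is a $v^t\in K$ within $t^{-1/3}$ of $\bar x(t)$. Then $W_t(v^t)-W_t(x^t)=O(1/\ln t)$. On the unit cube, $W_t$ is strongly convex with modulus $\alpha_t^2/\sqrt{\ln(t+3)}$. Hence

$$\|v^t-x^t\|^2=O\big(1/\sqrt{\ln t}\,\big),$$

and $\bar x(t)\to F(K)$. q.e.d.

### A.7 Proof of Theorem 4

We build $k$ groups of five users. In group $j$, the first two users determine a price $s_j$. The next two detect whether $s_j$ is rational. The fifth is a contestant, and it is eligible exactly when $s_j$ is irrational.

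*The network.* Denote the users by $(j,1),\dots,(j,5)$. Every user has a private link, with its own transmitter and no conflicts. Each group also has three cells. In a cell, the main and secondary links share a transmitter. The side link has its own transmitter and conflicts with the secondary link. In addition, the side links of the $k$ cells III conflict pairwise.

Enumerate the rationals in $[1,2]$ as $q_1,q_2,\dots$. In each slot, draw $n$ with probability $2^{-n}$ and put $q=q_n$. Let $M$ and $b_j$ be as in Appendix A.2. The links are as follows, where the rate of a link means its rate at full power.

| Cell | Main link | Secondary link | Side link |
|---|---|---|---|
| I | user $(j,1)$, gain 1 | user $(j,2)$, gain $1/(2q)$ | user $(j,3)$, rate 1 |
| II | user $(j,2)$, gain 1 | user $(j,1)$, gain $q/2$ | user $(j,3)$, rate 1 |
| III | user $(j,3)$, gain 1 | user $(j,4)$, gain 1 | user $(j,5)$, rate $Mb_j$ |

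The private links of $(j,3)$, $(j,4)$ and $(j,5)$ have constant rates $3$, $4+\ln2$ and $b_j$.

For $s\in[1,2]$, consider maximizing the rate of $(j,1)$ plus $s$ times the rate of $(j,2)$ in cells I and II. The objective is strictly concave, so the optimal powers are unique and continuous in $s$. They use the whole power budget.

When the secondary power is 0, the derivative for shifting power to the secondary link is $-\frac12+\frac s{2q}$ in cell I and $-\frac s2+\frac q2$ in cell II. So the secondary link is silent in cell I exactly when $s\le q$, and in cell II exactly when $s\ge q$. The two side links can then carry a mean rate of at most $1+\theta(s)$, and this rate is attainable. Here $\theta(q_n)=2^{-n}$, and $\theta(s)=0$ for irrational $s$.

Let $X_1(s),X_2(s)\le2\ln2$ be the mean rates that these optimal powers give to $(j,1)$ and $(j,2)$. They are continuous in $s$. The unknown parameter is $\mathbf s=(s_1,\dots,s_k)\in[1,2]^k$. For $i=1,2$, the private link of $(j,i)$ independently has rate 2 with probability $1-X_i(s_j)/2$, and rate 0 otherwise. Its mean rate is $2-X_i(s_j)$.

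*The fair vector.* We describe a feasible vector in three tiers.

1. The optimal powers for $s=s_j$ give $(j,1)$ and $(j,2)$ rate 2 each. Any policy that gives both at least 2 maximizes their weighted sum. It therefore gives both exactly 2, and it uses those powers almost surely.

2. Given this, let $P$ be the secondary power in cell III. Users $(j,3)$ and $(j,4)$ can obtain
$$4+\theta(s_j)+\ln(2-P)\qquad\text{and}\qquad4+\ln2+\ln(1+P).$$
These are equal for
$$P=\frac{2e^{\theta(s_j)}-2}{e^{\theta(s_j)}+2}\in[0,1),$$
and their common value lies between 4 and 6. By Jensen's inequality and strict concavity, any policy that respects tier 1 and gives both users at least this value gives them exactly this value. It also uses this $P$ almost surely. Note that $P=0$ if and only if $s_j$ is irrational.

3. Given tiers 1 and 2, the side link of $(j,5)$ is usable exactly when $s_j$ is irrational. Assign all slots to the least such $j$, if there is one. That user gets $(M+1)b_j$, and every other user $(i,5)$ gets $b_i\geq 9$.

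These rates increase from tier to tier, and within tier 3 they increase with $j$. By the statements above, no user can gain while all users who are no richer keep their rates. So this vector is max-min fair. The shares $\sigma_j=(x_{(j,5)}/b_j-1)/M$ sum to at most 1 on the feasible set.

*The contradiction.* Fix a scheduler that guarantees $c$. Its expected throughput $g_t(\mathbf s)$ is feasible and continuous in $\mathbf s$. The sets

$$E_{j,l}=\{\mathbf s:\sigma_j(g_t(\mathbf s))\ge c-2/M\text{ for all }t\ge l\}$$

are closed. By Fatou's lemma and (2), $\bigcup_lE_{j,l}$ contains every $\mathbf s$ for which $s_1,\dots,s_{j-1}$ are rational and $s_j$ is irrational.

We fix the coordinates one at a time, starting from the whole cube. Suppose that $s_1,\dots,s_{j-1}$ have been fixed at rational values, and that the remaining coordinates range over a nondegenerate box. The points of that box with $s_j$ irrational do not form a meager set. By Baire's theorem, some $E_{j,l}$ contains a smaller nondegenerate box. Pass to that box, and fix $s_j$ at a rational value in it.

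After $k$ steps we have a point that belongs to some $E_{j,l}$ for every $j$. Hence $k(c-2/M)\le1$. Only the gains depend on $M$, so $c\le1/k$.

Finally, let $k=1$ and $c=1$. By Pareto optimality, $g_t$ converges to the fair vector. The continuous functions $\sigma_1(g_t(s))$ then converge to the indicator of the irrationals on $[1,2]$. This contradicts Baire's theorem. q.e.d.
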